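# Fewer Weights than Samples: The Optimal Hidden Layer Width for Classifying a Given Well-Spread Sample

Claude

*Autonomous unpublished manuscript*

*Keywords:* Feed Forward Neural Network, VC Dimension, Sigmoid Networks, Hidden Layer Width, Relative Entropy

## ABSTRACT

The VC dimension of networks with one hidden layer suggests that r samples with n attributes can be classified by about r/(n log r) hidden units, and so by fewer weights than samples. But the VC dimension describes only the most favourable sample, and the known guarantees for a prescribed sample need width of order r/n. This paper proves that the smaller width suffices under a deterministic condition on pairs of points. A single average over the pairwise angles defines an effective dimension d of the sample. For every δ > 0, every binary labelling is then realised without error by O(r/(d log r) + r^{3/4+δ}) sigmoid or threshold units. For d of order n and r ≥ n^{4+δ}, this matches the counting lower bound up to a constant factor. A second theorem gives width O(r/log r) for every sample whose largest and smallest distances have ratio at most r^{1−δ}. This matches the counting bound in each fixed dimension, and for threshold units it fails at δ = 0. Neither theorem assumes that the points or the labels are random.

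## 1. INTRODUCTION

Pinto and Gopalan [1] ask how wide a single hidden layer must be to classify a given sample of r points with n attributes. Their upper limit comes from inverting Sakurai's lower bound on the VC dimension [2], which has order nm log m for m hidden units. For r polynomially larger than n, that bound points to a width of order

$$\frac{r}{n\log r}.\tag{1}$$

However, a VC dimension of r says only that *some* set of r points is shattered. The given sample need not be such a set, and (1) fails for some samples in general position.

This paper gives a condition, computable from the sample, under which (1) is correct. Let θ_ij be the angles between the normalised sample points, and define the effective dimension d by

$$\frac1{d^2}=\frac1{r^2}\sum_{i\ne j}\frac{\cos^4\theta_{ij}}{\sin^{3/2}\theta_{ij}}.\tag{2}$$

The numerator is small when the sample occupies many directions, and the denominator penalises near duplicates. Theorem 2.5 shows that width O(r/(d log r) + r^{3/4+δ}) realises all 2^r labellings. Each hidden unit thus accounts for about d log r labels, although the hypothesis concerns only two points at a time.

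### 1.1 Literature Review

Baum [4] classified every sample in general position with ⌈r/n⌉ threshold units, by enclosing groups of points in thin slabs. Bubeck, Eldan, Lee and Mikulincer [5] obtained width O(r/n) for ReLU units and real labels. Madden and Thrampoulidis [6] did the same for smooth activations and generic samples. Sontag [7] proved that a sigmoid network shattering every r-point set in general position needs at least (r−1)/2 parameters. General position alone therefore cannot give (1).

Shattered sets larger than the number of weights by a logarithmic factor were constructed by Sakurai [2] and, with more layers, by Maass [8]. Csikós, Mustafa and Kupavskii [9] obtained such sets for unions of halfspaces in every dimension n ≥ 4; see also the discussion in [10]. These sets are designed for the purpose.

Separation hypotheses have been used for deep networks. The threshold constructions of Vershynin [11] and Rajput et al. [12] use at least order r weights. Vardi, Yehudai and Shamir [13] use far fewer, but with growing depth. I know of no earlier deterministic criterion giving (1) for one hidden layer.

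For lower bounds, threshold networks are covered by the count of Baum and Haussler [14], and logistic networks with integer inputs by Bartlett and Williamson [15]. For real inputs and unrestricted logistic weights there is the much weaker bound of Karpinski and Macintyre [3].

Several tools below come from earlier work. Slabs are from [4], and the ordered removal of points is a decision list [16]. Lemma 2.3 plays the role of the covering theorems of Rödl [17] and of Alon, Bollobás, Kim and Vu [18], but here the covering sets can have polynomial size. Its proof compares a planted model with a product measure, in the spirit of [19], and uses Marton's inequality [20]. Controlling random projections by a pair energy follows Kaufman [21].

### 1.2 Overview of the paper

Section 2 reduces an arbitrary labelling to a covering problem for random sets, solves that problem, and proves the bounds on the width. Section 3 evaluates the bounds on several classes of samples. Section 4 discusses the hypotheses and limitations, and Section 5 concludes.

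## 2. METHOD

### 2.1 Background

A sample is a set E = {x₁, …, x_r} of distinct points of ℝⁿ, with r ≥ 2. A network of width m computes

$$f(x)=c_0+\sum_{j=1}^m c_j\,\sigma(w_j\cdot x+t_j)\tag{3}$$

and has W = (n+2)m + 1 parameters. The activation σ is any function tending to 0 at −∞ and to 1 at +∞. This includes the threshold and logistic functions and, after rescaling, tanh and arctan. A difference of two ReLU units is also such a function.

The network *realises* a labelling y : E → {−1, 1} if y(x)f(x) > 0 on E. Let m(E) be the least width at which every labelling is realised. After scaling f and applying a logistic output unit, the outputs lie within any prescribed ε of 0 and 1. In this sense all 2^r states are ε-identifiable in the terminology of [1].

Fix any invertible linear map A of ℝ^{n+1}, for example the one that standardises the attributes. Put

$$v_i=\frac{A(1,x_i)}{\|A(1,x_i)\|},\qquad \cos\theta_{ij}=\langle v_i,v_j\rangle .$$

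Since the points are distinct, sin θ_ij > 0 for i ≠ j. For R ⊆ E define

$$K(R)^2=\sum_{x_i,x_j\in R,\ i\neq j}\frac{\cos^4\theta_{ij}}{\sin^{3/2}\theta_{ij}},\tag{4}$$

so that d = r/K(E). Throughout, log has base 2 and ln is the natural logarithm.

### 2.2 Removal based Approach

A *wedge* is a function g = 1[a > 0] − 1[b > 0], where a and b are affine functions that do not vanish on E.

Fix a labelling y. We remove points from E in steps. A step with the wedge g is *legal* if g(x) ∈ {0, y(x)} for every point x still present. It removes the points at which g ≠ 0. Any single point can be removed legally, using a thin slab in a generic direction.

**Lemma 2.1**

*If E can be emptied in ℓ legal steps, then y is realised at width at most 2ℓ. The network can be chosen with yf ≥ 1 on E and Σ|c_j| ≤ 8^r.*

**Proof:**

Discard the steps that remove nothing, so that ℓ ≤ r. Let g₁, …, g_ℓ be the wedges used, and put F = Σ_k 2^{ℓ−k+1}g_k. If x is removed at step k, then g_j(x) = 0 for j < k and g_k(x) = y(x). Hence

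$$y(x)F(x)\ge 2^{\ell-k+1}-\sum_{j>k}2^{\ell-j+1}=2 .$$

Replace every 1[a > 0] by σ(La), with L large enough to change F by at most 1 on E. The output weights have total size at most 4·2^ℓ ≤ 8^r. ∎

For R ⊆ E, let V(R) = R × {−1, 1} be the set of *signed points*. A *block on R* is a nonempty set of the form

$$T=\{(x,g(x)) : x\in R,\ g(x)\neq0\}$$

for some wedge g. Every single signed point is a block. The *cost* of a set X ⊆ V(R) is

$$c(X)=\min\Big\{\ell+\big|X\,\triangle\,(T_1\cup\dots\cup T_\ell)\big| \ :\ \ell\ge0,\ T_1,\dots,T_\ell\text{ blocks on }R\Big\}.$$

The definition gives, for every block T,

$$c(X)\le|X|,\qquad c(X\cup T)\le c(X)+1,\qquad c(X)\le c(X')+|X\triangle X'|.\tag{5}$$

**Lemma 2.2**

*Let P, Q ⊆ R, and suppose that all points still present lie in R∖P. Put*

$$X=\{(x,-y(x)):x\in P\}\ \cup\ \{(x,y(x)):x\in Q\}.\tag{6}$$

*Then at most c(X) legal steps leave only points of R∖(P ∪ Q).*

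**Proof:**

Take blocks attaining c(X), and let U be their union. First remove, one at a time, the points still present that underlie X△U. Then apply the wedges defining the blocks.

If (x, −y(x)) ∈ U, then either x ∈ P or this signed point lies in X△U. In both cases x is already gone, so the steps are legal. If x ∈ Q, then (x, y(x)) lies in U or in X△U, so x is gone at the end. ∎

This lemma eliminates the labelling from the problem. If P and Q are independent random subsets of the same density, then (6) is a random subset of V(R) of that density, *whatever y is*.

### 2.3 Covering a Random Set by Blocks

A *t-random* subset of a finite set contains each element independently with probability 1 − e^{−t}. The union of two independent t-random subsets is 2t-random. Write B_t for a t-random subset of V(R).

A *fractional partition* is a system of weights μ(T) ≥ 0 on the blocks on R such that Σ_{T∋v} μ(T) = 1 for every v ∈ V(R). For an integer k ≥ 1 put

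$$\|\mu\|=\sum_T\mu(T),\qquad 
\Omega_k(\mu)=\sum_{T,T':\ |T\cap T'|\ge2}\mu(T)\,\mu(T')\,2^{(k+1)|T\cap T'|},$$

where T = T′ is allowed, and put

$$\Gamma_k(R)=\inf_\mu\Big(\|\mu\|+\sqrt{r\,\Omega_k(\mu)}\Big).\tag{7}$$

The partition into single signed points shows that Γ_k(R) ≤ 2|R|.

We use Marton's inequality [20] in the following form. Let P and π be laws on {0,1}^N, with π a product measure. Then they have a coupling with expected Hamming distance at most √(N·D(P‖π)/2), where D is relative entropy with natural logarithms.

**Lemma 2.3**

*For k ≥ 1 and t = 2^{−k},*

$$\mathbb E\,c(B_{2t})\le \mathbb E\,c(B_t)+t\,\Gamma_k(R).$$

**Proof:**

Fix a fractional partition μ. Start at time t with X_t = B_t. During [t, 2t], add each block T to the set at the arrival times of an independent Poisson process of rate μ(T).

Let P_τ be the law of X_τ, and let π_τ be the law of B_τ. Each signed point is covered at total rate 1. It therefore has the same probability α = 1 − e^{−τ} under both laws, and α ≥ t/2 = 2^{−(k+1)}. Both laws have full support. Put

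$$h=P_\tau/\pi_\tau,\qquad D(\tau)=D(P_\tau\|\pi_\tau)=\mathbb E\ln h(X_\tau),$$

so that D(t) = 0.

*Step 1: the derivative of D.* Differentiating gives

$$D'(\tau)=\sum_T\mu(T)\,\mathbb E\ln\frac{h(X_\tau\cup T)}{h(X_\tau)}
+\mathbb E\,(\partial_\tau\ln P_\tau)(X_\tau)-\mathbb E\,(\partial_\tau\ln\pi_\tau)(X_\tau).$$

The second term vanishes because P_τ has total mass 1. The function ∂_τ ln π_τ(X) is affine in |X| and has mean zero under π_τ. The two laws have the same marginals, so the third term also vanishes.

If X has law π_τ, then X ∪ T has the law of π_τ conditioned on containing T. Jensen's inequality therefore gives

$$\mathbb E\ln\frac{h(X_\tau\cup T)}{h(X_\tau)}\le\ln\sum_X\pi_\tau(X)\,h(X\cup T)=\ln\frac{\Pr(T\subseteq X_\tau)}{\alpha^{|T|}}.\tag{8}$$

*Step 2: the probability of containing a block.* Fix T. Let S be the union of the sets T ∩ T′ over those blocks T′ that have arrived by time τ and satisfy |T ∩ T′| ≥ 2.

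For v ∈ T, consider the event that v ∈ B_t or that some block meeting T in exactly {v} has arrived. These events are independent of one another and of S, and each has probability at most α. If T ⊆ X_τ, they hold for all v ∈ T∖S. The Poisson generating function now gives

$$\frac{\Pr(T\subseteq X_\tau)}{\alpha^{|T|}}\le\mathbb E\,\alpha^{-|S|}
\le\exp\Big((\tau-t)\sum_{T':\,|T\cap T'|\ge2}\mu(T')\,\alpha^{-|T\cap T'|}\Big).\tag{9}$$

*Step 3: the coupling.* By (8) and (9), D′(τ) ≤ (τ − t)Ω_k(μ), and so D(2t) ≤ t²Ω_k(μ)/2. Since |V(R)| ≤ 2r, Marton's inequality couples X_{2t} and B_{2t} with

$$\mathbb E\,|X_{2t}\triangle B_{2t}|\le t\sqrt{r\,\Omega_k(\mu)} .$$

The expected number of arrivals is t‖μ‖. Apply (5) and take the infimum over μ. ∎

**Theorem 2.4**

*Let R_j contain each point of E independently with probability e^{−j}, and let J = ⌈ln r⌉. For every labelling, E can be emptied in at most*

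$$\sum_{j=0}^{J}\Big(1+\sum_{k\ge1}k\,2^{-k}\,\mathbb E\,\Gamma_k(R_j)\Big)\tag{10}$$

*legal steps. In particular, m(E) is at most twice this number.*

**Proof:**

Fix the labelling, and suppose that the points still present lie in a set R. Since 𝔼c(B_t) ≤ 2rt tends to zero with t, iterating Lemma 2.3 gives

$$\mathbb E\,c(B_{2^{-i}})\le\sum_{k>i}2^{-k}\,\Gamma_k(R).\tag{11}$$

Choose an integer L with 2^L ≥ r. Remove a 2^{−L}-random subset P_L of R one point at a time. This takes at most one step in expectation.

For i = L, L−1, …, 1, draw a fresh 2^{−i}-random subset Q_i of R. Apply Lemma 2.2 to P_i and Q_i, and put P_{i−1} = P_i ∪ Q_i. By induction P_i is 2^{−i}-random, so the set (6) has the law of B_{2^{−i}}. By (11), the expected number of steps in this whole phase is at most

$$1+\sum_{k\ge1}k\,2^{-k}\,\Gamma_k(R).$$

At the end of the phase, the points still present lie in R∖P₀. This set contains each point of R independently with probability 1/e.

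Run J phases, starting with R = E and replacing R by R∖P₀ each time. The successive sets have the laws of R₀, …, R_J. Remove the remaining points singly, at expected cost at most 𝔼|R_J| ≤ 1. The expected total is at most (10), so some outcome is no longer than (10). Lemma 2.1 gives the last assertion. ∎

### 2.4 Structuring the Hidden Layer from the Sample

It remains to construct fractional partitions of small total weight whose blocks rarely overlap.

**Theorem 2.5**

*For every 0 < δ < 1/4 there is a constant C_δ such that every sample E of r points, in any dimension, satisfies*

$$m(E)\le C_\delta\Big(\frac{r}{d\,\log r}+r^{3/4+\delta}\Big),\tag{12}$$

*where d is given by (2) for any choice of A.*

**Proof:**

Constants C may depend on δ only. Since m(E) ≤ 2r, we may assume that r is large in terms of δ.

Fix R ⊆ E and k ≥ 1 with 2^k ≤ r^{1/4}, and put K = max{K(R), r^{3/4+δ}}. We shall prove that

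$$\Gamma_k(R)\le \frac{C\,k\,K}{\log r}+2^k r^{3/4}.\tag{13}$$

Set

$$\Lambda=\frac{\delta\log r}{4(k+1)},\qquad M=\Big\lceil \frac K\Lambda\Big\rceil,\qquad s=\Big\lceil \frac rM\Big\rceil,\qquad \eta=(\log r)^{-4}.$$

These parameters satisfy

$$\delta/2\le\Lambda\le\log r,\qquad M\ge r^{3/4},\qquad s\le 2r^{1/4-\delta}\log r.\tag{14}$$

Identify the signed point (x_i, ±1) with the unit vector ±v_i.

*Step 1: a random circular order.* Let w and w′ be independent standard Gaussian vectors in ℝ^{n+1}. Give each signed point v the angle

$$\varphi(v)=\arg\big(\langle w,v\rangle+\mathrm i\,\langle w',v\rangle\big).$$

Almost surely these angles are distinct. The linear function

$$a_\psi(v)=\cos\psi\,\langle w',v\rangle-\sin\psi\,\langle w,v\rangle$$

has the sign of sin(φ(v) − ψ). For an arc (ψ₁, ψ₂) of length less than π, the function 1[a_{ψ₁} > 0] − 1[a_{ψ₂} > 0] is therefore 1 on that arc, −1 on the opposite arc, and 0 elsewhere. Also, a_ψ(A(1,x)) is affine in x. Choosing endpoints that avoid all sample angles, we see that any run of consecutive signed points within such an arc is a block.

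Divide the circle into M equal arcs. For b signed points with nonsingular Gram matrix G,

$$\Pr(\text{all }b\text{ lie in the same arc})\le M\Big(\frac{4\sqrt b}{M}\Big)^b(\det G)^{-1/2}.\tag{15}$$

To prove this, use rotation invariance to centre a given arc at π/2. Membership then implies |⟨w,v⟩| ≤ (4/M)|⟨w′,v⟩|. The joint density of the b variables ⟨w,v⟩ is at most (2π)^{−b/2}(det G)^{−1/2}. By Hölder's inequality,

$$\mathbb E\prod_v|\langle w',v\rangle|\le \mathbb E|Z|^b\le b^{b/2},$$

where Z is standard normal. Conditioning on w′ and summing over the M arcs gives (15).

In particular, two signed points at angle θ share an arc with probability at most 32/(M sin θ). Opposite signed points never share an arc.

*Step 2: cutting the arcs.* Call a set T of signed points *tame* if

- |T| ≤ s;
- every pair in T has sin θ ≥ η;
- Σ_{v≠v′∈T} ⟨v,v′⟩⁴ ≤ Λ².

Single points are tame. Every set that is not tame has Π(T) ≥ 1, where

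$$\Pi(T)=\frac{|T|}s+\sum_{v\ne v'\in T}\Big(\frac{\langle v,v'\rangle^4}{\Lambda^2}+1[\sin\theta_{vv'}<\eta]\Big).$$

The function Π is superadditive on disjoint sets.

Traverse the signed points of each arc in angular order. Whenever the current run ceases to be tame, make two parts: its last point, and the rest of the run. Then start a new run. An unfinished run at the end of the arc is also a part. This partitions V(R) into tame blocks, and the number of parts is at most M + 2Σ_{arcs} Π.

For sin θ < η we have

$$\frac1{\sin\theta}\le 2\sqrt\eta\,\frac{\cos^4\theta}{\sin^{3/2}\theta}\le\frac2{\Lambda^2}\,\frac{\cos^4\theta}{\sin^{3/2}\theta}.$$

Each ordered pair of sample points gives four ordered pairs of signed points. Hence

$$\mathbb E\sum_{\text{arcs}}\Pi\ \le\ \frac{2r}s+4\cdot\frac{32}M\cdot\frac{3K^2}{\Lambda^2}\ \le\ 386M .$$

Let μ(T) be the probability that T is a part. Then μ is a fractional partition supported on tame blocks, and

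$$\|\mu\|\le800M\le \frac{C\,k\,K}{\log r}.\tag{16}$$

*Step 3: subsets of a tame block have large rank.* Let S be a subset of a tame block, with N = |S| ≥ 2. Choose vectors of S successively, each at distance at least η from the span of those already chosen, until this is no longer possible.

Let b be the number chosen and F their span. Then b ≥ 2, because every pair in S has sin θ ≥ η. The Gram determinant of the chosen vectors is at least η^{2b}.

Put H = Σ_{v∈S} vvᵀ. By the Cauchy–Schwarz inequality and tameness, its Frobenius norm satisfies

$$\|H\|_{\mathrm{Fr}}^2=N+\sum_{v\ne v'\in S}\langle v,v'\rangle^2\le N(1+\Lambda).$$

Every vector of S is within η of F. With P_F the orthogonal projection onto F,

$$N(1-\eta^2)\le\operatorname{tr}(P_FH)\le\sqrt b\,\|H\|_{\mathrm{Fr}} .$$

Thus N ≤ b(1+Λ)(1−η²)^{−2}. For large r this is at most b(1+2Λ), because Λ ≥ δ/2. By the choice of Λ,

$$2^{(k+1)N}\le\big(2^{k+1}r^{\delta/2}\big)^b.\tag{17}$$

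*Step 4: the overlaps.* Fix a tame block T. For every T′ with |T ∩ T′| ≥ 2, apply Step 3 to S = T ∩ T′. The total μ-weight of the blocks containing a given b-element set is at most the probability in (15). Summing over the possible chosen sets, and using (17) and $\binom sb\le(es/b)^b$, gives

$$\sum_{T':\,|T\cap T'|\ge2}\mu(T')\,2^{(k+1)|T\cap T'|}
\le\sum_{b\ge2}\binom sb\big(2^{k+1}r^{\delta/2}\big)^b\,M\Big(\frac{4\sqrt b}{M\eta}\Big)^b\le M\sum_{b\ge2}z^b,$$

where

$$z=\frac{4e\,2^{k+1}r^{\delta/2}s}{M\eta}.$$

By (14), Mz ≤ C·2^k r^{1/4−δ/2}(log r)⁵. Since 2^k ≤ r^{1/4} and M ≥ r^{3/4}, we have z ≤ 1/2 for large r. Therefore

$$\Omega_k(\mu)\le 800M\cdot2Mz^2=(40Mz)^2,\qquad \sqrt{r\,\Omega_k(\mu)}\le 2^kr^{3/4}.$$

Together with (16), this proves (13).

*Step 5: summation.* Use (13) when 2^k ≤ r^{1/4}, and Γ_k(R) ≤ 2r otherwise. This gives

$$\sum_{k\ge1}k\,2^{-k}\,\Gamma_k(R)\le C\,\frac{K(R)+r^{3/4+\delta}}{\log r}+C\,r^{3/4}(\log r)^2 .$$

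By (4), 𝔼K(R_j)² = e^{−2j}K(E)², so 𝔼K(R_j) ≤ e^{−j}r/d. Substitution in (10) proves (12). ∎

The next theorem needs no averaging hypothesis and allows strongly clustered samples.

**Theorem 2.6**

*For every 0 < δ < 1 there is a constant C_δ with the following property. If the ratio of the largest to the smallest distance in a sample E of r points is at most r^{1−δ}, then*

$$m(E)\le C_\delta\,\frac r{\log r}.$$

**Proof:**

Assume that r is large, that E contains the origin, and that E has diameter 1. Fix R ⊆ E and k ≥ 1, and put

$$s=\Big\lfloor\frac{\delta\log r}{4(k+1)}\Big\rfloor,\qquad h=r^{-1+\delta/2}.$$

We claim that

$$\Gamma_k(R)\le C\Big(\frac{k|R|}{\log r}+r^{1-\delta/9}\Big).\tag{18}$$

If s = 0, this follows from Γ_k(R) ≤ 2|R|.

Otherwise project R by x ↦ w·x, with w standard Gaussian, and divide the line into intervals of length h. Since 𝔼 max_x |w·x| = O(√log r), the expected number of occupied intervals is O(√(log r)/h). Split the points of each interval into consecutive runs of s points, with at most one shorter run. A run, with either constant sign, is a block.

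This gives a random partition of V(R). Let μ(T) be the probability that T is a part. Then

$$\|\mu\|\le\min\Big\{2r,\ \frac{2|R|}s+C\,r^{1-\delta/2}\sqrt{\log r}\Big\}.$$

Two points x and x′ share an interval with probability at most h/‖x − x′‖ ≤ r^{−δ/2}. Also 2^{(k+1)s} ≤ r^{δ/4}. Hence

$$\Omega_k(\mu)\le 2r\cdot s^2\,r^{-\delta/2}\,r^{\delta/4},$$

and (18) follows. Subst in (10), with 𝔼|R_j| = e^{−j}r, completes the proof. ∎

### 2.5 Lower Bounds on the Width

The following bounds are standard counting arguments.

**Theorem 2.7**

*There is an absolute constant c > 0 such that the following holds for every sample of r points in ℝⁿ. Suppose that width m ≥ 1 realises every labelling.*

i. *For threshold units, m ≥ cr/(n log r).*

ii. *For logistic units with yf ≥ 1 on E and Σ|c_j| ≤ 8^r, m ≥ cr/(n log r).*

iii. *For logistic units with unrestricted weights and E ⊆ {−D, …, D}ⁿ, m ≥ cr/(n log(rD)).*

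**Proof:**

We may assume W ≤ r, and we have W ≤ 4nm.

(i) Each hidden unit produces at most (r+1)^{n+1} patterns on E. Given these patterns, the output unit produces at most (r+1)^{m+1}. Thus 2^r ≤ (r+1)^W, as in [14].

(ii) Put L = 3r + 1. Outside [−L, L], the logistic function is within 8^{−r}/2 of 0 or 1. It is holomorphic and bounded by 1 on the strip |Im z| ≤ π/2. By Bernstein's approximation theorem, a polynomial of degree O(r²) approximates it on [−L, L] to the same accuracy. Replacing σ by this three-piece function changes no sign on E.

For each hidden unit, the sample can be distributed among the three pieces in at most (r+1)^{2(n+1)} ways. Once these choices are fixed, the outputs are r polynomials of degree O(r²) in W parameters. Warren's theorem [22] states that r ≥ W polynomials of degree at most p in W variables have at most (4epr/W)^W strict sign patterns. Hence 2^r ≤ r^{O(W)}.

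(iii) On this domain the VC dimension is O(W log(WD)), by [15]. ∎

The networks of Lemma 2.1 satisfy the restrictions in (ii). Combining Theorems 2.5 and 2.7 gives the following.

**Result 2.8**

*Fix γ, δ > 0. For every sample with d ≥ γn and r ≥ n^{4+δ}, the least width that realises all labellings is*

$$\Theta\Big(\frac r{n\log r}\Big),$$

*with constants depending only on γ and δ. This holds for threshold units and for logistic units restricted as in Theorem 2.7(ii). It holds for unrestricted logistic units when the attributes are integers bounded by a fixed power of r; the constants then also depend on that power.*

## 3. RESULTS

The condition d ≥ γn is easy to check. By (2), it holds whenever all sin θ_ij are bounded below by a constant and the average of cos⁴θ_ij is O(n^{−2}). The next lemma covers samples that also contain close pairs.

**Lemma 3.1**

*Let X ∈ ℝⁿ have independent coordinates with mean 0, variance 1 and absolute value at most β. Let X′ be an independent copy, and suppose that Pr(0 < ‖X − X′‖ ≤ t) ≤ βt² for all t > 0. Let θ be the angle between (1, X) and (1, X′). Then*

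$$\mathbb E\Big[\frac{\cos^4\theta}{\sin^{3/2}\theta}\,;\ X\ne X'\Big]\le \frac{C_\beta}{n^2}.$$

**Proof:**

Let 𝒢 be the event that ‖X‖², ‖X′‖² ≥ n/2 and |1 + ⟨X,X′⟩| ≤ n/4. By Hoeffding's inequality, its complement has probability at most Ce^{−cn}.

On 𝒢 we have |cos θ| ≤ 1/2. The integrand is then at most C(1 + ⟨X,X′⟩)⁴/n⁴, which has mean O(n^{−2}).

In every case, sin θ ≥ ‖X − X′‖/(1 + β²n). The hypothesis gives 𝔼[‖X − X′‖^{−7/4}; X ≠ X′] ≤ C. By Hölder's inequality with exponents 7 and 7/6, the complement of 𝒢 contributes at most Cn^{3/2}e^{−cn/7} = O(n^{−2}). ∎

Let X be uniform on the grid {1, …, q}ⁿ, with n, q ≥ 2, after standardising the coordinates. The coordinates are bounded by √3, and the spacing is h ≥ √12/q.

For t < h, the probability in Lemma 3.1 is zero. For t ≥ h, each coordinate satisfies

$$\Pr(|X_a-X'_a|\le t)\le\frac{2t/h+1}{q}\le t .$$

Using two coordinates verifies the hypothesis. The expectation in the lemma is then exactly 1/d², so d ≥ cn. Since K can only decrease on passing to a subset, the same holds for every subset containing a fixed fraction of the grid. For these samples n = O(log r), so the additive term in (12) is negligible.

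The lemma also applies to the uniform distribution on a solid cube of dimension n ≥ 2. By Markov's inequality, an independent sample from it has d ≥ cn with probability at least 0.99.

Finally, distances in a subset of {0, …, D}ⁿ have ratio at most D√n. Theorem 2.6 therefore applies to integer samples regardless of how their points are arranged, provided r is large enough.

**TABLE 1**
**LEAST WIDTH THAT REALISES ALL LABELLINGS**

| Sample | Range | Width |
|---|---|---|
| Any sample with d ≥ γn | r ≥ n^{4+δ} | Θ(r/(n log r)) |
| Any subset containing a fixed fraction of {1, …, q}ⁿ | n, q ≥ 2 | Θ(qⁿ/(n² log q)) |
| Independent uniform points in a cube, with probability at least 0.99 | n ≥ 2, r ≥ n^{4+δ} | Θ(r/(n log r)) |
| Any sample with distance ratio at most r^{1−δ} | n fixed | Θ(r/log r) |
| Any subset of {0, …, D}ⁿ | n fixed, r ≥ D^{1+δ} | Θ(r/log r) |

The upper bounds hold for every activation allowed in Section 2.1. The lower bounds hold in cases (i) and (ii) of Theorem 2.7. In the second and fifth rows they also hold for unrestricted logistic networks.

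## 4. DISCUSSION

A quantitative hypothesis on the sample cannot be avoided. Take a regular polygon with an even number r of vertices, labelled alternately. Each threshold unit changes value along at most two sides, so at least r/2 units are needed. The distance ratio is at most r. For threshold units, the exponent 1 − δ in Theorem 2.6 therefore cannot be replaced by 1. For logistic units, Sontag's theorem [7] supplies samples in general position on which the logarithmic saving is impossible.

The theorems also bear on overfitting, which motivates the width limits of [1]. Under the hypotheses of Result 2.8, a network with O(r/log r) weights already fits every labelling, including pure noise. Keeping the number of weights below a fixed fraction of the sample size does not prevent memorisation once r is large.

There are four limitations.

- The range n ≪ r ≤ n⁴ is not settled. The additive term in (12) pays for removing exceptional points singly.
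- The condition d ≥ γn is sufficient, but it is not claimed to be necessary.
- The results are existence statements. They do not show that back propagation finds the weights, and the constants are too large to give useful widths for the small datasets of [1].
- For arbitrary real samples, the matching logistic lower bound assumes the restriction in Theorem 2.7(ii). Removing it by counting would require a much stronger VC bound than that of [3].

## 5. CONCLUSION

The width r/(n log r) suggested by the VC dimension is valid for a given sample, and for all of its labellings, when one average over pairs of points is small and r ≥ n^{4+δ}. In fixed dimension, a bound on the ratio of distances is enough. In both cases the width matches the counting bound up to a constant factor. The main remaining questions are whether the range extends to r ≥ n^{1+δ}, and whether an efficient training method can reach this width when n is large.
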